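# The Price of Parameter-Free Online Learning with Nonnegative Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter-free online algorithms compete with every comparator $u$ without knowing its norm $U$. Their regret exceeds the tuned rate $U\sqrt T$ by a factor of order $\sqrt{\ln(UT)}$, which is unavoidable for linear losses. Here, we determine this price for nonnegative convex Lipschitz losses. For the hinge and logistic losses, a single algorithm has constant regret at the origin and regret $U\sqrt T+O(\sqrt{UT\ln(UT)})$ for all $U\ge1$. Thus, the leading constant is that of optimally tuned gradient descent, and the logarithm moves to a term of lower order in $U$. We prove that this second term is necessary. More generally, we give matching upper and lower bounds in every dimension $d$, in which the logarithm is added to $\sqrt d$. The upper bounds rely on a black-box reduction built from bettors with capped wealth. Finally, we give a closed-form update whose regret contains no logarithm at all.

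## 1 Introduction

Online Subgradient Descent (OSD) on $1$-Lipschitz convex losses has regret $U\sqrt T$ against comparators of norm at most $U$, provided that its stepsize is tuned with $U$. In practice, $U$ is unknown. *Parameter-free* algorithms avoid this tuning: for a chosen $\varepsilon>0$, they guarantee

$$
\mathrm{Regret}_T(u)\le\varepsilon+O\Big(\|u\|\sqrt{T\ln(1+\|u\|T/\varepsilon)}\Big)\qquad\text{for all }u \tag{1}
$$

(McMahan and Orabona, 2014; Orabona and Pál, 2016). The logarithmic factor cannot be removed in general (Streeter and McMahan, 2012; Orabona, 2019). A similar factor is necessary for the expected error in stochastic convex optimization, where it is called the *price of adaptivity* (Carmon and Hinder, 2024).

In the online lower bounds, however, the comparator can gain as much as $U$ over the origin in every round. The usual losses of machine learning do not allow this. The hinge loss, for example, is nonnegative and equals $1$ at the origin, so no comparator gains more than $1$ per round. For such losses, these lower bounds leave the price of not knowing $U$ open.

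**Related Work.** Chen et al. (2022) exploit nonnegativity in parameter-free learning through the truncated models of Asi and Duchi (2019), but their worst-case guarantee keeps the form (1). The scale-invariant algorithms of Kempka et al. (2019) also pay logarithmic factors on the leading term. Mayo et al. (2022) study adaptation for curved losses, while we assume no curvature. Vovk (2005) obtains bounds without logarithms when the learner sees the features first and makes a bounded prediction that need not be linear in them. Our learner must commit to a weight vector before it sees anything about the loss.

Several methods adapt to $U$ by combining learners that run on balls of increasing radii (Foster et al., 2017; Chen et al., 2021). Others give second-order bounds in terms of $\sum_t\langle g_t,u\rangle^2$ (Cutkosky and Orabona, 2018; Cutkosky and Sarlós, 2019). Our combiner is a capped variant of the two-expert methods of Even-Dar et al. (2008) and Sani et al. (2014). We also use an argument of Liu et al. (2026). They observe that the reward on a pinball loss is at most the loss at the origin, and that the resulting ceiling on a bettor's wealth controls the sum of the outcomes.

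When $U$ is known, Hazan et al. (2014) prove a lower bound of order $\sqrt{UT}$ for logistic regression, and Sakaue (2026) gives minimax small-loss bounds on bounded domains. We use a bound of the latter type as a building block.

**Contributions.** We address two questions.

*Must the logarithm multiply $U\sqrt T$ when the losses are nonnegative?*

It need not. In Section 3, we show that any collection of bounded learners can be combined at an additive cost that does not depend on the dimension. Writing $L$ for the cumulative loss of the origin, this gives regret $U\sqrt T+O(\sqrt{UL\ln(UT)})$ for $U\ge 1$, with no knowledge of $U$ or $L$. If an upper bound $D$ on $L/T$ is known, a closed-form update has regret at most $(6U+4D)\sqrt T$ (Section 4.2).

*What is the optimal parameter-free regret for these losses?*

In Section 4, we determine it up to constant factors, jointly in $U$, $L$, $T$ and $d$, under a mild condition on $\varepsilon$. For the hinge loss with $\varepsilon=1$ and $1\le U\le T$, it is

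$$
\Theta\Big(\min\Big\{T,\ \ \min\{U,\,d^{1/4}\sqrt U\}\sqrt T+\sqrt{UT\ln(eT)}\Big\}\Big). \tag{2}
$$

In high dimension, we also identify the leading constant and the order of the second term.

## 2 Notation and Problem Setup

**Notation.** The norm is Euclidean, and $B_r$ is the closed ball of radius $r$ around the origin of $\mathbb R^d$. We write $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$. The letters $c,C$, without subscripts, denote positive universal constants that may change between lines.

**Problem Setup.** The horizon $T$ is known. In round $t$, the learner chooses $w_t\in\mathbb R^d$, and an adversary chooses a convex $1$-Lipschitz loss $\ell_t:\mathbb R^d\to[0,\infty)$. The learner observes $\ell_t(w_t)$ and one subgradient $g_t\in\partial\ell_t(w_t)$. Define

$$
L_T(u):=\sum_{t=1}^T\ell_t(u),\qquad \mathrm{Regret}_T(u):=\sum_{t=1}^T\ell_t(w_t)-L_T(u).
$$

From its feedback, the learner can form the truncated model

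$$
f_t(w):=\big(\ell_t(w_t)+\langle g_t,w-w_t\rangle\big)_+ . \tag{3}
$$

This function is convex and $1$-Lipschitz, with $0\le f_t\le\ell_t$ and $f_t(w_t)=\ell_t(w_t)$.

We use the standard guarantee for projected OSD on $B_r$. Started at the origin with stepsize $r/\sqrt T$, it has regret at most $r\sqrt T$ against $B_r$ on all convex $1$-Lipschitz losses (see, e.g., Orabona, 2019).

## 3 Combining Learners on Nonnegative Losses

In this section, we state the reduction. Its basic component is a bettor who stakes a fixed fraction of its wealth and withdraws everything above a cap. We measure the wealth in units of the cap, so that it can serve as a mixing weight.

**Definition 3.1 (Layered Combination).** There are $K$ layers, with radii $0<r_1\le\dots\le r_K$. Layer $k$ has a rate $\lambda_k\in(0,1/2]$, an endowment $\varepsilon_k>0$, and a base learner that receives the functions $f_t$ and predicts $v_t^k\in B_{r_k}$. Initialize $p_1^k=\min\{1,\lambda_k\varepsilon_k/(2r_k)\}$. In round $t$, compute

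$$
w_t^0=0,\qquad w_t^k=(1-p_t^k)\,w_t^{k-1}+p_t^k\,v_t^k\quad(k=1,\dots,K),
$$

and play $w_t=w_t^K$. Then, form $f_t$ as in (3) and update

$$
c_t^k=f_t(w_t^{k-1})-f_t(v_t^k),\qquad p_{t+1}^k=\min\Big\{1,\ p_t^k\Big(1+\frac{\lambda_kc_t^k}{2r_k}\Big)\Big\}.
$$

Each layer bets that its learner will outperform the combination of the layers below it. The following result is proved in Appendix A.

**Theorem 3.2.** Suppose that $\sum_k\varepsilon_k\le\varepsilon$. Let $H_k=\sum_tf_t(v_t^k)$ and $\Lambda_k=\ln(1/p_1^k)$. Then, $\mathrm{Regret}_T(0)\le\varepsilon$, and for every $k$,

$$
\sum_{t=1}^T\ell_t(w_t)\le\varepsilon+H_k+\frac{4r_k\Lambda_k}{\lambda_k}+4\lambda_k\min\{H_k,\,r_kT\}. \tag{4}
$$

The term $H_k$ in the minimum has a simple origin. By nonnegativity, the losing outcomes of layer $k$ total at most $H_k$. Since the wealth is capped, the wins that the bettor keeps cannot be much larger. Hence, the variance that enters its regret is of order $r_kH_k$, which can be far below $r_k^2T$.

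**Remark 3.3.** The proof uses only convexity and the Lipschitz property, so Theorem 3.2 holds for any norm.

**Warm-up: OSD on Hinge Losses.** Let $\ell_t(w)=(1-\langle x_t,w\rangle)_+$ with $\|x_t\|\le1$. Only comparators with $L_T(u)\le T$ matter, since the others are worse than the origin. If layer $k$ runs OSD with $\|u\|\le r_k\le\sqrt T$, then $H_k\le L_T(u)+r_k\sqrt T\le2T$. For a suitable rate, (4) adds only $O(\sqrt{r_kT\Lambda_k}+r_k\Lambda_k)$ to $\varepsilon+r_k\sqrt T$.

## 4 An Optimal Parameter-Free Strategy

In low dimension, OSD is not the best base learner. We also use the following one.

**Lemma 4.1 (Known Radius).** For $r>0$ and $\beta\in(0,1]$, there is a deterministic learner with predictions in $B_r$ such that, for all nonnegative convex $1$-Lipschitz $f_1,\dots,f_T$ and all $u\in B_r$,

$$
\sum_tf_t(v_t)\le(1+\beta)\sum_tf_t(u)+\frac{Cr\sqrt d}{\beta}.
$$

Bounds of this form are due to Sakaue (2026), and we do not claim the lemma as new. Appendix E gives a short proof for completeness.

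Our strategy is the layered combination with the radii

$$
\frac{\varepsilon}{T}\big(1+T^{-1/2}\big)^i,\qquad i=0,\dots,N,
$$

where $N$ is the first index at which the radius is at least $\varepsilon e^T$. The rates are $2^{-j}$ for $j=1,\dots,J:=\lceil\log_2T\rceil+1$. Each pair $(i,j)$ has two layers: one runs OSD, and the other runs the learner of Lemma 4.1 with $\beta=2^{-j}$. Each of the two has endowment $\varepsilon/(2J(i+1)(i+2))$, so the endowments sum to at most $\varepsilon$.

To state the guarantee, let $M:=\min\{L,UT\}$ and define

$$
\Psi(U,L,\Lambda):=\min\Big\{M,\ \ \min\big\{U\sqrt T,\ d^{1/4}\sqrt{UL}\big\}+\sqrt{UM\Lambda}\Big\}.
$$

**Theorem 4.2 (Upper Bounds).** The strategy above uses only $T$, $d$ and $\varepsilon$, and satisfies $\mathrm{Regret}_T(0)\le\varepsilon$. For any $u$, set $U=\|u\|$, $L=L_T(0)$ and $\Lambda=\ln\big(eT(1+U/\varepsilon)\big)$. Then,

$$
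\mathrm{Regret}_T(u)\le2\varepsilon+U\sqrt T+C\sqrt{UM\Lambda}, \tag{5}
$$

$$
\mathrm{Regret}_T(u)\le2\varepsilon+C\,\Psi(U,L,\Lambda). \tag{6}
$$

Moreover, with $M_u=\min\{L_T(u),UT\}$, it satisfies the small-loss bound

$$
\mathrm{Regret}_T(u)\le2\varepsilon+C\Big(\min\big\{U\sqrt T,\ d^{1/4}\sqrt{UL_T(u)}+U\sqrt d\big\}+\sqrt{UM_u\Lambda}+U\Lambda\Big). \tag{7}
$$

The proof is in Appendix B.

**Remark 4.3 (Computation).** The learner of Lemma 4.1 is not efficient, but (5) does not need it. Suppose that an upper bound $\bar L$ on $L_T(0)$ is known. We can then keep only the OSD layers, stop the radii at $\bar L$, and space them by a fixed ratio $1+\gamma\le 2$. This gives (5) with leading constant $1+\gamma$, in time $O_\gamma(d\ln(eT)\ln(e+T\bar L/\varepsilon))$ per round.

### 4.1 Matching Lower Bounds

Our lower bounds use only the hinge losses

$$
\ell_t(w)=(D-\langle x_t,w\rangle)_+,\qquad\|x_t\|\le1, \tag{8}
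$$

for which $L_T(0)=DT$. They apply even to learners that know $U$ and $D$ and observe the entire loss. For randomized learners, regret means expected regret.

**Theorem 4.4 (Lower Bounds).** Let $U,D,\varepsilon>0$, $L=DT$, $M=\min\{L,UT\}$, and $\Lambda_0=\ln(1+\sqrt{UM}/\varepsilon)$. Consider a learner with $\mathrm{Regret}_T(0)\le\varepsilon$ on every sequence of the form (8).

(a) There are such a sequence and a $u\in B_U$ with $\mathrm{Regret}_T(u)\ge c\,\Psi(U,L,\Lambda_0)$.

(b) If $d>T$, $U\le D\sqrt T/2$, and $144\le\Lambda_0\le M/U$, there are such a sequence and a $u\in B_U$ with

$$
\mathrm{Regret}_T(u)\ge U\sqrt T+c\sqrt{UM\Lambda_0}.
$$

The proof is in Appendix C.

To compare the two theorems, suppose that $U\le L$ and $\varepsilon\le T^{-1/4}\sqrt{UM}$. Then, $\Lambda\le7\Lambda_0$ and $\varepsilon\le\Psi(U,L,\Lambda_0)$. So, (6) and part (a) agree up to a constant factor, which proves (2). Under the conditions of part (b), the optimal regret is

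$$
U\sqrt T+\Theta\big(\sqrt{UM\Lambda_0}\big).
$$

**Comparison with Previous Parameter-Free Algorithms.** Since $M\le UT$, the bound (5) is always at most $2\varepsilon+CU\sqrt{T\Lambda}$, as in (1). When $L=DT$ and $U/(D\Lambda)\to\infty$, it becomes $2\varepsilon+(1+o(1))U\sqrt T$. In fixed dimension, the improvement over (1) is polynomial. For example, on hinge losses with $U=T^{1/4}$, the rate drops from $T^{3/4}\sqrt{\ln T}$ to $T^{5/8}\sqrt{\ln T}$.

A sharper analysis of the Krichevsky–Trofimov bettor of Orabona and Pál (2016) would not give these bounds. Take $d=1$, initial wealth $1$, and $\ell_t(w)=(1-sw)_+$ with $s=\sqrt{\ln T/(4T)}$. Its betting fractions lie in $[0,s]$, so $w_t\le se^{s^2(t-1)}$, and it gains at most $e^{s^2T}=T^{1/4}$ over the origin. Its regret against any $u=U\le1/s$ is therefore at least $\frac12U\sqrt{T\ln T}-T^{1/4}$.

### 4.2 A Closed-Form Update without Logarithms

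If we accept regret of order $\sqrt T$ at the origin, a much simpler algorithm removes the logarithm entirely. It uses only subgradients, and it learns the direction and the magnitude separately, as in Cutkosky and Orabona (2018).

> **Algorithm 1.** Input: $D>0$ and $T$. Initialize $v_1=0$ and $z_1=\sqrt T$. For $t=1,\dots,T$:
>
> 1. Play $w_t=b_tv_t$, where $b_t=D\big(\frac{\sqrt T}{1+z_t}-1\big)$.
> 2. Receive $g_t$, and set $c_t=-\langle g_t,v_t\rangle$.
> 3. Set $z_{t+1}=z_t-c_t+\frac{2(c_t)_+}{1+z_t}$.
> 4. Let $v_{t+1}$ be the projection of $v_t-g_t/\sqrt T$ onto $B_1$.

**Theorem 4.5.** For every $u$, Algorithm 1 satisfies

$$
\mathrm{Regret}_T(u)\le\sum_{t=1}^T\langle g_t,w_t-u\rangle\le2\|u\|\sqrt T+2(\|u\|+D)\Big(1+\frac{L_T(0)}{DT}\Big)\sqrt T.
$$

In particular, if $L_T(0)\le DT$, the regret is at most $(6\|u\|+4D)\sqrt T$.

The proof is in Appendix D.

Now, let the losses be i.i.d. with mean $F$, where $F(0)\le D$. By Jensen's inequality, the average iterate $\bar w_T$ satisfies

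$$
\mathbb E\,F(\bar w_T)-F(u)\le\frac{6\|u\|+4D}{\sqrt T}.
$$

This is within a factor $10$ of the bound for tuned stochastic gradient descent, for all $\|u\|\ge D$ at once. For general Lipschitz losses, uncertainty in $\|u\|$ by a factor $\rho$ costs $\Omega(\sqrt{\ln\rho})$ once $T$ is large enough (Carmon and Hinder, 2024).

## 5 Discussion

For nonnegative Lipschitz losses, the price of not knowing the comparator norm is additive and independent of the dimension. It is of lower order whenever the norm is large compared with the average loss at the origin, by more than a logarithmic factor. We assumed a known horizon and Lipschitz constant. The optimal price without this knowledge remains open, as does the sharp constant in the second term of (5).

## A Proof of Theorem 3.2

We first analyze a single bettor.

**Lemma A.1.** Let $c_t\in[-R,R]$, $\lambda\in(0,1/2]$, $p_1\in(0,1]$, and $p_{t+1}=\min\{1,p_t(1+\lambda c_t/R)\}$. With $\Lambda=\ln(1/p_1)$, we have

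$$
\sum_tp_tc_t\ge-\frac{Rp_1}{\lambda},\qquad\sum_t(1-p_t)c_t\le\frac{2R\Lambda}{\lambda}+\lambda\min\Big\{RT,\ 4\sum_t(c_t)_-\Big\}.
$$

*Proof.* Let $x_t=\lambda c_t/R$ and $y_t=p_{t+1}/p_t-1=\min\{x_t,1/p_t-1\}$. If $x_t\le0$, then $y_t=x_t$. Otherwise, $0\le y_t\le x_t$. The first claim follows by summing $p_tx_t\ge p_ty_t=p_{t+1}-p_t$.

For the second claim, note that

$$
(1-p_t)(x_t-y_t)\le y_t(x_t-y_t).
$$

Indeed, if $y_t<x_t$, then $1-p_t=p_ty_t\le y_t$. Since $y\le\ln(1+y)+y^2$ for $y\ge-1/2$, we obtain

$$
(1-p_t)x_t\le\ln(1+y_t)-p_ty_t+x_ty_t.
$$

The first two terms on the right telescope to $\ln(p_{T+1}/p_1)-p_{T+1}+p_1$. This is at most $\Lambda$, because $\ln p-p\le-1$ and $p_1\le1$. Hence,

$$
\sum_t(1-p_t)x_t\le\Lambda+\lambda\sum_t|y_t|. \tag{9}
$$

We bound the last sum in two ways. First, it is at most $\lambda T$. Second, the cap $p_{T+1}\le1$ gives $\sum_t\ln(1+y_t)\le\Lambda$, and so $\sum_ty_t\le\Lambda+\frac12\sum_t|y_t|$. As $|y_t|=y_t+2(x_t)_-$, it follows that

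$$
\sum_t|y_t|\le2\Lambda+4\sum_t(x_t)_-.
$$

Substituting each bound in (9) and multiplying by $R/\lambda$ proves the claim. ∎

*Proof of Theorem 3.2.* By induction, $w_t^k\in B_{r_k}$, so $|c_t^k|\le2r_k$. By convexity,

$$
f_t(w_t^k)\le f_t(w_t^{k-1})-p_t^kc_t^k=f_t(v_t^k)+(1-p_t^k)c_t^k.
$$

By nonnegativity, $(c_t^k)_-\le f_t(v_t^k)$. Write $\hat L_k=\sum_tf_t(w_t^k)$. Lemma A.1 with $R=2r_k$ gives

$$
\hat L_k\le\hat L_{k-1}+\varepsilon_k,\qquad\hat L_k\le H_k+\frac{4r_k\Lambda_k}{\lambda_k}+4\lambda_k\min\{H_k,r_kT\}.
$$

The first inequality implies $\hat L_K\le\hat L_k+\varepsilon$ for all $k\ge0$. Both claims follow, since $\hat L_K=\sum_t\ell_t(w_t)$ and $\hat L_0\le L_T(0)$. ∎

## B Proof of Theorem 4.2

Theorem 3.2 gives $\mathrm{Regret}_T(0)\le\varepsilon$. Therefore,

$$
\mathrm{Regret}_T(u)\le\varepsilon+L_T(0)-L_T(u)\le\varepsilon+M. \tag{10}
$$

If $U\le\varepsilon/T$, then $M\le\varepsilon$. If $U>\varepsilon e^T$, then $M\le UT\le U\Lambda$. In both cases, (10) implies (5), (6) and (7).

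Otherwise, let $r$ be the smallest radius that is at least $U$, and let $i$ be its index. Then,

$$
r\le2U,\qquad r\sqrt T\le U\sqrt T+U,\qquad i\le1+2\sqrt T\ln(UT/\varepsilon)\le3\sqrt T\Lambda.
$$

As $2^J\le4T$, every layer with radius $r$ has $\Lambda_k\le C\Lambda$.

We also use a property of the grid of rates. If $A>0$ and $0\le B\le2AT$, some rate is within a factor $2$ of $\min\{1/2,\sqrt{A/B}\}$. Hence,

$$
\min_{1\le j\le J}\big(2^jA+2^{-j}B\big)\le C\big(A+\sqrt{AB}\big). \tag{11}
$$

**The OSD layers.** Here, $H_k\le L_T(u)+r\sqrt T$, so $\min\{H_k,rT\}\le2(M_u+U\sqrt T)$. We apply (4), and then (11) with $A=U\Lambda$ and $B=M_u+U\sqrt T$. This gives

$$
\mathrm{Regret}_T(u)\le\varepsilon+U\sqrt T+C\Big(U\Lambda+\sqrt{U\Lambda(M_u+U\sqrt T)}\Big). \tag{12}
$$

If $L_T(u)\ge L$ or $M\le\max\{U\sqrt T,U\Lambda\}$, then (5) follows from (10). Otherwise, $M_u+U\sqrt T\le2M$ and $U\Lambda\le\sqrt{UM\Lambda}$, so (5) follows from (12).

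Since $2UT^{1/4}\sqrt\Lambda\le U\sqrt T+U\Lambda$, the bound (12) also gives (7) with the first term of the minimum.

**The layers from Lemma 4.1.** For the second term of the minimum in (7), we may assume that $L_T(u)\le UT$, since otherwise the first term is smaller. Thus, $M_u=L_T(u)$. The layer with rate $\lambda$ has $H_k\le(1+\lambda)L_T(u)+CU\sqrt d/\lambda$. By (4),

$$
\mathrm{Regret}_T(u)\le\varepsilon+C\Big(\lambda M_u+\frac{U(\sqrt d+\Lambda)}{\lambda}\Big).
$$

Applying (11) completes the proof of (7).

**From (7) to (6).** By (10), we may assume that $L_T(u)\le L$, and we may truncate at $M$ the expression in parentheses in (7). Truncation is subadditive, and $\min\{M,x\}\le\sqrt{Mx}$. So, we can replace $U\sqrt d$ by $d^{1/4}\sqrt{UL}$ and $U\Lambda$ by $\sqrt{UM\Lambda}$. Together with (10), this gives (6). ∎

## C Proof of Theorem 4.4

We may assume that the learner is deterministic. Indeed, replacing each prediction by its mean given the past losses can only reduce the expected loss on a fixed sequence.

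Define the learner's gain over the origin,

$$
\Gamma:=L_T(0)-\sum_t\ell_t(w_t)=\sum_t\min\{D,\langle x_t,w_t\rangle\}.
$$

In each construction below, $\langle x_t,w_t\rangle$ has conditional mean zero, so $\mathbb E\,\Gamma\le0$. By assumption, $\Gamma\ge-\varepsilon$. Hence, *an event of probability at least $\pi$ contains an outcome with $\Gamma\le\varepsilon/\pi$*. Also, if $\langle x_t,u\rangle\le D$ for all $t$, then

$$
\mathrm{Regret}_T(u)=\sum_t\langle x_t,u\rangle-\Gamma. \tag{13}
$$

### C.1 An asymmetric coin

As in Hazan et al. (2014), we balance frequent small steps against rare large ones. For $q\in(0,1]$, let $s_1,\dots,s_n$ be independent, equal to $-1$ with probability $p=q/(1+q)$ and to $q$ otherwise. Their sum $S$ has mean zero, variance $qn$, and fourth moment at most $3(qn)^2+qn$. Hölder's inequality gives $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}$. Therefore,

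$$
\mathbb E\,S_+\ge\tfrac14\sqrt{qn}\qquad\text{if }qn\ge1. \tag{14}
$$

We also use a reverse Chernoff bound (Klein and Young, 2015). If $X\sim\mathrm{Bin}(n,p)$, $p,\delta\in(0,1/2]$, and $\delta^2pn\ge3$, then $\Pr[X\le(1-\delta)pn]\ge e^{-9\delta^2pn}$. Since $S=(1+q)(pn-X)$, where $X$ counts the outcomes $-1$, taking $\delta^2=\kappa/(pn)$ gives

$$
\Pr\big[S\ge\sqrt{\kappa qn}\big]\ge e^{-9\kappa}\qquad\text{if }3\le\kappa\le qn/8. \tag{15}
$$

Finally, if $3\le\kappa\le\Lambda_0/18$, then $\Lambda_0\ge54$, and

$$
\varepsilon e^{9\kappa}\le\varepsilon e^{\Lambda_0/2}\le\tfrac18\varepsilon(e^{\Lambda_0}-1)=\tfrac18\sqrt{UM}. \tag{16}
$$

### C.2 Proof of part (a)

It suffices to prove the two lower bounds

$$
c\min\big\{L,\ U\sqrt T,\ d^{1/4}\sqrt{UL}\big\}\qquad\text{and}\qquad c\min\big\{M,\sqrt{UM\Lambda_0}\big\}.
$$

**The first bound.** We may assume that $U\le L$, since decreasing $U$ to $L$ does not change this bound. Set

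$$
k=\big\lfloor\min\{d,T,L^2/U^2\}\big\rfloor,\quad n=\lfloor T/k\rfloor,\quad a=\frac{U}{2\sqrt k},\quad q=\min\{1,D/a\}.
$$

Then, $n\ge T/(2k)$ and $qn\ge\min\{n,L/(U\sqrt k)\}\ge1$. For each coordinate $i\le k$, use $n$ rounds with $x_t=s_te_i$, and let $S_i$ be the sum of these coins. Use $x_t=0$ in the remaining rounds.

Let $u_i=a$ if $S_i>0$, and let all other coordinates of $u$ be zero. Then, $\|u\|\le U$ and $\langle x_t,u\rangle\le qa\le D$. By (13) and (14), the expected regret is at least

$$
\tfrac14ka\sqrt{qn}\ge c\min\big\{U\sqrt T,\ k^{1/4}\sqrt{UL}\big\}.
$$

The bound follows from $k\ge\frac12\min\{d,T,L^2/U^2\}$ and $T^{1/4}\sqrt{UL}\ge\min\{U\sqrt T,L\}$.

**The second bound.** Let $\kappa=\min\{\Lambda_0/18,\ M/(8U)\}$. If $\kappa<3$, then $\min\{M,\sqrt{UM\Lambda_0}\}\le C\min\{M,\sqrt{UM}\}$, and the first bound suffices.

Otherwise, take $n=T$, $q=M/(UT)$, $x_t=s_te_1$, and $u=Ue_1$. We have $\langle x_t,u\rangle\le qU\le D$. By (13), (15) and (16), some outcome has regret at least

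$$
\sqrt{\kappa UM}-\tfrac18\sqrt{UM}\ge\tfrac12\sqrt{\kappa UM}\ge c\min\big\{M,\sqrt{UM\Lambda_0}\big\}. \qquad ∎
$$

### C.3 Proof of part (b)

We combine the coin with the orthogonal adversary of Abernethy et al. (2008). Set

$$
n=\lfloor T/2\rfloor,\quad n'=T-n,\quad q=\frac{M}{2UT},\quad\kappa=\frac{\Lambda_0}{48}.
$$

The assumptions give $T\ge144$ and $qn\ge M/(6U)$, so $3\le\kappa\le qn/8$.

In round $t$, choose a unit vector $e_t$ orthogonal to $w_t,e_1,\dots,e_{t-1}$. This is possible because $d>T$. In the first $n'$ rounds, use $x_t=e_t$, and let $v=\sum_{t\le n'}e_t/\sqrt{n'}$. In the last $n$ rounds, draw a coin $s_t$ and use

$$
x_t=s_tv+\sqrt{1-s_t^2}\;e_t.
$$

Let $\theta=\sum_tx_t$, and consider the event $S\ge\sqrt{\kappa qn}$. On this event, $\sum_ts_t^2\le\sum_t|s_t|\le2qn\le2S^2/3$. Hence,

$$
\|\theta\|^2=(\sqrt{n'}+S)^2+n-\sum_ts_t^2\ \ge\ T+S\sqrt T+S^2/3\ \ge\ (\sqrt T+S/2)^2.
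$$

Take $u=U\theta/\|\theta\|$, so that $0\le\langle v,u\rangle\le U$. For $t\le n'$, we have $\langle x_t,u\rangle=\langle v,u\rangle/\sqrt{n'}\le D$. For $t>n'$, we have $\langle x_t,u\rangle\le qU+U/\sqrt T\le D$. By (13), (15) and (16), some outcome in the event has regret at least

$$
U\sqrt T+\sqrt{\kappa UM/24}-\tfrac18\sqrt{UM}\ \ge\ U\sqrt T+c\sqrt{UM\Lambda_0}. \qquad ∎
$$

## D Proof of Theorem 4.5

Note that $|c_t|\le1$. We claim that, if $z_t>0$, then $z_{t+1}>0$ and

$$
\ln\frac{z_t}{z_{t+1}}\le\frac{z_t-z_{t+1}}{z_{t+1}}\le\frac{c_t}{1+z_t}. \tag{17}
$$

The first inequality is $\ln x\le x-1$. For positivity and the second inequality, there are three cases.

- If $c_t\le0$, then $z_{t+1}=z_t+|c_t|$, and the middle term is $c_t/(z_t+|c_t|)\le c_t/(1+z_t)$.
- If $c_t>0$ and $z_t\le1$, then $z_{t+1}\ge z_t$, so the middle term is nonpositive.
- If $c_t>0$ and $z_t>1$, then $z_t-z_{t+1}=c_t(z_t-1)/(1+z_t)$ and $z_{t+1}\ge z_t-1>0$.

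Next, convexity and nonnegativity bound the reward in each round:

$$
b_tc_t=-\langle g_t,w_t\rangle\le\ell_t(0)-\ell_t(w_t)\le\ell_t(0).
$$

For the pinball loss, this is the inequality of Liu et al. (2026). When $c_t>0$, it gives $D\sqrt T\,c_t/(1+z_t)=(b_t+D)c_t\le\ell_t(0)+D$. Therefore,

$$
\sigma:=\sum_t\frac{2(c_t)_+}{1+z_t}\le2\Big(1+\frac{L_T(0)}{DT}\Big)\sqrt T.
$$

Let $y=z_{T+1}/\sqrt T>0$. The update of $z_t$ gives $\sum_tc_t=\sqrt T(1-y)+\sigma$. By (17),

$$
\sum_tb_tc_t=D\sqrt T\sum_t\frac{c_t}{1+z_t}-D\sum_tc_t\ \ge\ D\sqrt T\,(y-1-\ln y)-D\sigma\ \ge\ -D\sigma.
$$

The guarantee of OSD on $B_1$ gives $\|\sum_tg_t\|\le\sum_tc_t+\sqrt T\le2\sqrt T+\sigma$. Hence,

$$
\sum_t\langle g_t,w_t-u\rangle\le D\sigma+\|u\|(2\sqrt T+\sigma).
$$

Substituting the bound on $\sigma$ completes the proof. ∎

## E Proof of Lemma 4.1

The proof integrates a matrix entropy over all scales. To our knowledge, the use of matrix weights on polynomial features at many scales originates in Sakaue's work on online inverse optimization.

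**Reduction to a random sequence.** By scaling, assume that $r=1$. Subtracting $\min_{B_1}f_t\ge0$ from $f_t$ only strengthens the claim, so assume that this minimum is zero. By the Arzelà–Ascoli theorem, these functions have a finite $1/T$-net $\mathcal F$, chosen among them, in the supremum norm on $B_1$. Replacing each loss by a nearest element of $\mathcal F$ changes the desired inequality by at most $3$. So, assume that $f_t\in\mathcal F$.

Define

$$
V_T(f_{1:T})=-(1+\beta)\min_{u\in B_1}\sum_tf_t(u),\qquad V_{t-1}(f_{1:t-1})=\min_{v\in B_1}\max_{f_t\in\mathcal F}\big[f_t(v)+V_t(f_{1:t})\big].
$$

The learner plays the minimizers, and it remains to show that $V_0\le C\sqrt d/\beta$.

By the minimax theorem, each min–max equals a maximum over distributions on $\mathcal F$ followed by a minimum over $v$. Draw $f_1,\dots,f_T$ sequentially from the maximizing distributions. Let $u$ be a minimizer of their sum on $B_1$, selected by a fixed rule, so that $u$ takes finitely many values. Let $\mu_t$ be the law of $u$ given $f_{1:t}$, and let $v_t$ be the mean of $\mu_{t-1}$. Choose $g_t\in\partial f_t(v_t)$ by a fixed rule, and set $\rho_t(x)=\langle g_t,v_t-x\rangle$. By convexity and nonnegativity on $B_1$,

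$$
V_0\le\mathbb E\sum_t\big[\rho_t(u)-\beta f_t(u)\big],\qquad\rho_t(u)_-\le f_t(u),\qquad\int\rho_t\,d\mu_{t-1}=0. \tag{18}
$$

**The potential.** For $x\in\mathbb R^d$, define the unit vector $\phi(x)\in\ell^2(\mathbb N_0^d)$ by

$$
\phi(x)_m=\prod_{i=1}^d e^{-x_i^2/2}\frac{x_i^{m_i}}{\sqrt{m_i!}},\qquad\text{so that}\qquad\langle\phi(x),\phi(y)\rangle=e^{-\|x-y\|^2/2}.
$$

For $a>0$, let $Q_{t,a}=\int\phi(x/a)\phi(x/a)^\top d\mu_t(x)$. This operator is positive semidefinite, with finite rank and unit trace. Write $\mathsf S(Q)=-\operatorname{tr}Q\ln Q\ge0$, and let

$$
\Delta_{t,a}=\operatorname{tr}Q_{t,a}(\ln Q_{t,a}-\ln Q_{t-1,a})\ge0.
$$

Since $Q_{t,a}$ is a martingale, $\mathbb E\,\Delta_{t,a}=\mathbb E\,\mathsf S(Q_{t-1,a})-\mathbb E\,\mathsf S(Q_{t,a})$.

The entropy $\mathsf S(Q_{0,a})$ is at most the Shannon entropy of the diagonal of $Q_{0,a}$. This diagonal is a mixture of products of Poisson laws, whose $d$ means sum to at most $a^{-2}$. A law on $\mathbb N_0$ with mean $y$ has entropy at most $G(y)=(1+y)\ln(1+y)-y\ln y$, and $G$ is concave and increasing. Thus, $\mathsf S(Q_{0,a})\le d\,G(1/(da^2))$. Substituting $s=a\sqrt d$ and integrating by parts, we obtain

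$$
\mathbb E\sum_t\int_0^\infty\Delta_{t,a}\,\mathrm da\le\sqrt d\int_0^\infty G(s^{-2})\,\mathrm ds=2\sqrt d\int_0^\infty\frac{\ln(1+s^2)}{s^2}\,\mathrm ds=2\pi\sqrt d. \tag{19}
$$

**One round.** Fix $f_{1:t}$ with $g_t\ne0$, and let $\xi=\rho_t/\|g_t\|$. An affine isometry of $\mathbb R^d$ preserves the inner products of the vectors $\phi(x/a)$, so it preserves $\Delta_{t,a}$. We may therefore take $\xi$ to be the first coordinate.

In the first tensor factor of $\ell^2(\mathbb N_0^d)$, let $\Pi_\pm$ project onto $(\delta_1\pm\delta_2)/\sqrt2$, where $\delta_j$ are the standard basis vectors of $\ell^2(\mathbb N_0)$. Let $\Pi_0=I-\Pi_+-\Pi_-$. Then, $\|\Pi_\pm\phi(x)\|^2=\frac12(\chi(x_1)\pm h(x_1))$, where

$$
h(y)=\sqrt2\,y^3e^{-y^2},\qquad\chi(y)=(y^2+y^4/2)\,e^{-y^2}.
$$

For $i\in\{+,-,0\}$, let $q_i=\operatorname{tr}\Pi_iQ_{t,a}$ and $p_i=\operatorname{tr}\Pi_iQ_{t-1,a}$. Relative entropy does not increase under a measurement (Lindblad, 1975), so

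$$
\Delta_{t,a}\ge\sum_iq_i\ln\frac{q_i}{p_i}\ge\sum_i(\sqrt{q_i}-\sqrt{p_i})^2.
$$

For $\lambda>0$, writing $\zeta_i=|\sqrt{q_i}-\sqrt{p_i}|$, we have $|q_i-p_i|\le\zeta_i(2\sqrt{q_i}+\zeta_i)\le\lambda q_i+(1+1/\lambda)\zeta_i^2$. Summing over $i=\pm$ gives

$$
\int h(\xi/a)\,d\mu_t-\int h(\xi/a)\,d\mu_{t-1}\le\lambda\int\chi(\xi/a)\,d\mu_t+(1+1/\lambda)\Delta_{t,a}.
$$

A change of variables shows that

$$
\int_0^\infty h(y/a)\,\mathrm da=\frac{y}{\sqrt2},\qquad\int_0^\infty\chi(y/a)\,\mathrm da=\frac{5\sqrt\pi}{8}|y|\le\sqrt2\,|y|.
$$

We integrate the previous inequality over $a$, multiply by $\sqrt2\|g_t\|$, and use the last identity in (18). This yields

$$
\int\rho_t\,d\mu_t\le2\lambda\int|\rho_t|\,d\mu_t+\sqrt2\,(1+1/\lambda)\int_0^\infty\Delta_{t,a}\,\mathrm da,
$$

which also holds when $g_t=0$.

**Conclusion.** Sum over $t$ and take expectations. By (18), $|\rho_t(u)|\le\rho_t(u)+2f_t(u)$. With $\lambda=\beta/8$, the bound (19) then gives

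$$
\Big(1-\frac\beta4\Big)\,\mathbb E\sum_t\rho_t(u)\le\frac\beta2\,\mathbb E\sum_tf_t(u)+\frac{C\sqrt d}{\beta}.
$$

Since $1-\beta/4\ge1/2$, the first inequality in (18) gives $V_0\le C\sqrt d/\beta$. ∎
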